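\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathrm E}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Pc}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Gam}{\boldsymbol\Gamma}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{Bayesian Kronecker Networks for Curved Signal Regions:\\ Saturation on the Block Grid and Minimax Rates with Shifts}
\author{Claude}
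\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Kronecker product decompositions are used to locate anatomical regions in tensor regression, but their theory assumes that the true coefficient is itself a short, sparse Kronecker sum. We determine what they achieve when the coefficient is a $D$-dimensional image with a jump across a curved surface and the responses are of mixed type. The usual two-factor posterior needs a sample size of at least the order of the square root of the number of voxels. Decomposing the dictionary recursively removes this dependence on resolution. With cubic blocks, the resulting posterior has the minimax exponent for boundary smoothness up to $2-1/D$, and then saturates: for every body with a $C^2$ boundary in three dimensions, including the ball, its squared error is $n^{-5/11+o(1)}$. The obstacle is that Kronecker products place their blocks on a grid. Once blocks may be placed at arbitrary offsets, a single prior attains the minimax exponent for every smoothness of the boundary and of the intensity, in every dimension. This prior is multilinear in its weights and contains no model of edges. The proof shows that sparse sums of shifts can evaluate the Fourier transform of a semialgebraic region at subpolynomial cost.
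\end{abstract}

\noindent\textbf{keywords:} Bayesian tensor regression; minimax adaptation; mixed-type outcomes; piecewise smooth image; posterior contraction; sparse Kronecker product decomposition

\section{Introduction}

In regression on brain images, the scientific target is usually a region, such as the hippocampus, on which the coefficient tensor differs from its background. Such a region has a curved boundary and occupies a fixed share of the voxels, however fine the scan. Tensor methods are routinely illustrated on shapes of this kind, but their guarantees concern other coefficients. For example, \citet{zhou2013} and \citet{guhaniyogi2017} work with low CP rank. The sparse Kronecker product decomposition (SKPD) of \citet{wu2023} writes the coefficient as $\sum_r\Ac_r\otimes\Bc_r$, with location tensors $\Ac_r$ and dictionary blocks $\Bc_r$. \citet{wang2025} give a Bayesian version for mixed-type responses and apply it to a butterfly image and to Alzheimer's disease data. Their consistency theorem requires $o(n)$ nonzero coefficients, which for a fixed region means more subjects than voxels. Later variants combine several block sizes \citep{cai2023}, use more factors \citep{feng2024}, or add a shifted copy of the block grid \citep{huang2025}.

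For piecewise smooth images, the best possible rates are classical \citep{korostelev1993}. They are attained, up to logarithms, by tools with geometry built in: wedgelets \citep{donoho1999}, curvelets for $C^2$ edges \citep{candes2004}, surflets \citep{chandrasekaran2009}, and priors on the boundary itself \citep{li2017}. They are also attained by networks with nonlinear activations \citep{petersen2018,imaizumi2019}. The closest results we know for multilinear formats concern quantized tensor trains \citep{khoromskij2011}. \citet{ali2021} and \citet{michel2022} show that sparse tensor networks are nearly optimal over Besov classes. For a curved jump, isotropic Besov regularity yields only the wavelet rate, namely squared error $n^{-1/D}$. This leaves open whether a Kronecker model can exploit the smoothness of a boundary, and how far.

We answer both questions. We let each dictionary block be an SKPD of smaller blocks and call the result an \emph{aligned network}. In a \emph{free network}, the blocks may also be placed off the grid. Our results are as follows.
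\begin{itemize}
\item[(i)] Aligned networks have the minimax exponent for boundary smoothness $\alpha\le2-1/D$. They saturate there for \emph{every} smooth body, both in approximation and in posterior contraction.
\item[(ii)] Free networks never saturate. One prior has the minimax exponent for all smoothness levels simultaneously.
\item[(iii)] The two-factor posterior cannot recover a fixed region unless $n$ is at least of the order of the square root of the number of voxels, whatever its rank and hyperparameters.
\end{itemize}
The lower bound in (i) is a lattice point count in the manner of van der Corput. The construction in (ii) combines three known tools: the subdivision of semialgebraic functions used by \citet{yomdin1987} and \citet{gromov1987}, root finding by small circuits \citep{jerabek2012}, and the digit-by-digit phase estimation of \citet{kitaev1995}.

Section~\ref{sec:model} defines the networks and their priors, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:examples} gives examples and Section~\ref{sec:discussion} discusses limitations. All proofs are in the supplementary material at the end.

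\section{Multilevel Bayesian SKPD}\label{sec:model}

We first describe the sampling model and the two classes of coefficient tensors, and then the priors.

\subsection{Tensor model and Kronecker networks}

Fix $D\ge2$. Let $m=2^J$ and $\G=(\Z/m\Z)^D$. A tensor $\Cc\in\R^{\G}$ is identified with the step function on $[0,1)^D$ that equals $\Cc(j)$ on the voxel $j/m+[0,1/m)^D$. We write $\|\cdot\|$ for the $L^2$ norm, so that $\|\Cc\|=m^{-D/2}\|\Cc\|_F$.

We observe independent copies $(\Xc_i,y_{i1},\dots,y_{iK})$, $i=1,\dots,n$, with $K$ fixed. The model is that of \citet{wang2025}, without auxiliary covariates. With the Frobenius inner product, put
\begin{equation}\label{eq:model}
\Theta_{ik}=m^{-D/2}\langle\Xc_i,\Cc_k\rangle+u_{ik},\qquad (u_{i1},\dots,u_{iK})\sim N_K(0,\Sig),
\end{equation}
where the $u_{ik}$ are independent of $\Xc_i$. Given $\Xc_i$ and the $u_{ik}$, the responses are independent. A continuous response is $N(\Theta_{ik},1)$, and a binary response has log-odds $\Theta_{ik}$.

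Let $T_t$ denote the cyclic shift by $t\in\G$. If $\Bc$ is a block of side $b$, then $\Ac\otimes\Bc=\sum_j\Ac(j)\,T_{bj}\Bc$. A Kronecker product is therefore a weighted sum of shifts by multiples of the block side. This suggests the following definition.

\begin{definition}\label{def:net}
A \emph{free network} is a finite acyclic directed multigraph with a source and a sink, in which each edge $e$ carries a shift $t_e\in\G$ and a weight $w_e\in[-1,1]$. The sink carries the indicator of voxel $0$, and every other vertex $v$ carries the tensor
\begin{equation}\label{eq:rec}
\Bc_v=\sum_{e:\,v\to v'}w_e\,T_{t_e}\Bc_{v'}.
\end{equation}
The \emph{output} is the tensor at the source. The \emph{size} is the number of edges, and the \emph{depth} is the length of the longest path.

The network is \emph{aligned} if each vertex can be assigned a power of two $b(v)$, equal to $m$ at the source and $1$ at the sink, so that every edge $e:v\to v'$ satisfies
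\[
b(v')\le b(v),\qquad t_e\in b(v')\,\{0,\dots,b(v)/b(v')-1\}^D .
\]
\end{definition}

In an aligned network, $\Bc_v$ is a cubic block of side $b(v)$ and \eqref{eq:rec} reads $\Bc_v=\sum_{v'}\Ac_{vv'}\otimes\Bc_{v'}$. The edges are the nonzero entries of the location tensors $\Ac_{vv'}$. Larger bounded weights can be obtained from parallel edges.

One intermediate layer gives the SKPD. With cubic blocks, hybrid decompositions, deep Kronecker networks, sparse quantized tensor trains and the image automata of \citet{culik1993} are also aligned networks. A free network is a linear convolutional network with sparse filters. Equivalently, it is an algebraic branching program \citep{nisan1991} whose edges are labelled by shifts.

\subsection{Prior and posterior}\label{sec:prior}

Let $L_n=\lceil\exp\sqrt{\log n}\,\rceil$. An \emph{architecture} of size $S$ is a list of $S$ triples $(v,v',t)$ with $0\le v<v'\le S$ and $t\in\G$, whose graph has depth at most $L_n$. Its source is $0$ and its sink is $S$. The prior $\Pi^{\rm fr}$ generates each $\Cc_k$ independently, as the output of a network drawn in three steps.
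\begin{itemize}
\item[]\textbf{Step 1.} Draw the size $S_k\in\{1,\dots,n\}$ with probability proportional to $e^{-S_k}$.
\item[]\textbf{Step 2.} Draw an architecture of that size uniformly.
\item[]\textbf{Step 3.} Draw the weights independently from a fixed density on $[-1,1]$ that is bounded away from zero, such as a truncated three-parameter beta-normal (TPBN) density.
\end{itemize}
The prior $\Pi^{\rm al}$ is the same, with Step 2 restricted to aligned architectures.

In both cases $\Sig$ is independent of the $\Cc_k$ and uniform on the convex set
\[
\mathfrak S=\{\Sig:\ \sigma^{-1}I\preceq\Sig\preceq\sigma I,\ \ \Sigma_{kk}=1\text{ for each binary response }k\},
\]
where $\sigma>1$ is fixed. The unit diagonal fixes the scale of the binary coefficients. Neither prior depends on any smoothness index.

The output is affine in each weight. After the augmentation of \citet{polson2013}, the likelihood is therefore Gaussian in that weight, as in the two-factor model. We write $\Pi(\cdot\mid\mathbf Y_n)$ for the posterior given all images and responses.

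\section{Theoretical Properties}\label{sec:theory}

Section~\ref{sec:approx} determines how large a network must be to represent a curved region. Section~\ref{sec:contr} derives the posterior rates.

\subsection{Approximation of curved regions}\label{sec:approx}

For $a>0$, let $C^a(H)$ be the H\"older ball on $[0,1]^D$. Its members have derivatives of order less than $a$ bounded by $H$, and those of order $\lceil a\rceil-1$ are H\"older with exponent $a-\lceil a\rceil+1$ and constant $H$.

\begin{definition}
For $\alpha\ge1$, $\beta>0$ and $H\ge2$, the class $\Fc(\alpha,\beta,H)$ consists of the functions $f=f_1+f_2\one\{\varphi>0\}$ with $f_1,f_2\in C^\beta(H)$, $\varphi\in C^\alpha(H)$, and
\begin{equation}\label{eq:margin}
\vol\{|\varphi|\le t\}\le Ht\qquad\text{for all }t>0.
\end{equation}
A \emph{smooth body} is a nonempty open set $\Omega$ with a $C^2$ boundary and with closure in $(0,1)^D$.
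\end{definition}

Condition \eqref{eq:margin} holds for large $H$ when $\varphi$ is continuously differentiable and $\nabla\varphi\neq0$ on $\{\varphi=0\}$. In particular, the indicator of a smooth body belongs to $\Fc(2,\beta,H)$ for every $\beta$ and some $H$. Put
\[
\alpha_D=2-\frac1D,\qquad \omega_m=m^{-1}+m^{-2\beta}.
\]
The term $\omega_m$ accounts for replacing $f$ by its voxel averages. Below, $c$ and $C$ are positive constants that do not depend on $n$, $m$, $S$ or the member of $\Fc(\alpha,\beta,H)$, unless stated otherwise.

\begin{theorem}[Aligned networks]\label{thm:al}
\textup{(a)} For $f\in\Fc(\alpha,\beta,H)$ and $S\ge J$, there is an aligned network of size at most $CS$ and depth at most $J+1$ whose output satisfies
\[
\|\Cc-f\|^2\le C\bigl\{S^{-\min(\alpha,\alpha_D)/(D-1)}+S^{-2\beta/D}+\omega_m\bigr\}.
\]
\textup{(b)} For every smooth body $\Omega$ there is $c_\Omega>0$ such that, at every resolution $m$, the output of every aligned network of size at most $S$ satisfies
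\[
\|\Cc-\one_\Omega\|^2\ge c_\Omega\,S^{-\alpha_D/(D-1)}.
\]
This remains true if arbitrary real weights are allowed.
\end{theorem}

The exponent has a simple meaning. About $h^{-(D-1)}$ blocks of side $h$ meet the boundary, and in each of them the boundary is nearly flat. At accuracy $\varepsilon$ there are about $(h/\varepsilon)^{D-1}$ directions and $h/\varepsilon$ offsets for a flat edge. The dictionary is largest when $h^{-(D-1)}\asymp(h/\varepsilon)^D$, and then it has $\varepsilon^{-(D-1)/\alpha_D}$ elements. Part (b) says that curvature forces this many essentially independent blocks to occur.

One might expect shifts to remove only the offsets, and so to move the saturation point to $\alpha=2$. In fact they remove saturation altogether.

\begin{theorem}[Free networks]\label{thm:free}
Fix $\alpha\ge1$, $\beta>0$, $H\ge2$ and $\delta>0$. For all large $m$, all $f\in\Fc(\alpha,\beta,H)$ and all $1\le S\le m^D$, there is a free network of size at most $Sm^\delta$ and depth at most $(\log m)^C$ whose output satisfies
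\[
\|\Cc-f\|^2\le C\bigl\{S^{-\alpha/(D-1)}+S^{-2\beta/D}+\omega_m\bigr\}.
\]
\end{theorem}

\subsection{Posterior contraction}\label{sec:contr}

We use one condition each on the resolution, the design and the truth.

\medskip
\noindent\textbf{Condition (R)}
\begin{itemize}
\item[](R1) $n\le m\le n^A$ for a fixed $A\ge1$.
\item[](R2) $\operatorname{vec}(\Xc_i)\sim N(0,\Gam)$, where $\Gam$ may be unknown and $\sigma^{-1}I\preceq\Gam\preceq\sigma I$.
\item[](R3) $\Sig_0\in\mathfrak S$, and $\Cc_{0k}$ is the tensor of voxel averages of a function $f^{(k)}\in\Fc(\alpha,\beta,H)$.
\end{itemize}
Condition (R1) describes a high-resolution scan, with at least $n^D$ voxels. Condition (R3) assumes neither sparsity nor low rank. Define
\[
\kappa(\alpha,\beta)=\min\Bigl\{\frac{\alpha}{\alpha+D-1},\ \frac{2\beta}{2\beta+D}\Bigr\},\qquad
\kappa_D=\frac{\alpha_D}{\alpha_D+D-1}=\frac{2D-1}{D^2+D-1}.
\]
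Our main statistical result is the following.

\begin{theorem}\label{thm:main}
Assume Condition (R), let $\delta>0$, and let $n\to\infty$.
\begin{itemize}
\item[\textup{(a)}] Uniformly over the truths in (R3),
\[
\E\,\Pi^{\rm fr}\Bigl(\max_k\|\Cc_k-\Cc_{0k}\|^2>n^{-\kappa(\alpha,\beta)+\delta}\Bigm|\mathbf Y_n\Bigr)\to0 .
\]
The exponent is optimal: every estimator has $\sup\E\|\widehat\Cc_k-\Cc_{0k}\|^2\ge c\,n^{-\kappa(\alpha,\beta)}$ over these truths.
\item[\textup{(b)}] The same convergence holds for $\Pi^{\rm al}$ with exponent $\kappa(\min(\alpha,\alpha_D),\beta)$.
\item[\textup{(c)}] If each $f^{(k)}$ is the indicator of a fixed smooth body, then
\[
\E\,\Pi^{\rm al}\Bigl(n^{-\kappa_D-\delta}\le\|\Cc_k-\Cc_{0k}\|^2\le n^{-\kappa_D+\delta}\ \text{for all }k\Bigm|\mathbf Y_n\Bigr)\to1 .
\]
\end{itemize}
\end{theorem}

The two-factor prior behaves differently. Suppose that all responses use the same partition into $p$ blocks of $d$ voxels, where $pd=m^D$ and the blocks need not be cubic. Call a prior \emph{sign-symmetric} if it is unchanged when, in all $\Cc_k$ at once, we reverse the sign of one block, or of one within-block position in every block. The TPBN prior of \citet{wang2025} is sign-symmetric for every rank and all hyperparameters.

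\begin{proposition}\label{prop:two}
Assume (R3), assume (R2) with $\Gam=I$, and let $\Cc_{0k}\ne0$. Every sign-symmetric prior satisfies
\[
\E\,\Pi\bigl(\|\Cc_k-\Cc_{0k}\|^2\le\tfrac12\|\Cc_{0k}\|^2\bigm|\mathbf Y_n\bigr)\le\frac{Cn}{m^{D/2}\,\|\Cc_{0k}\|^2}.
\]
\end{proposition}

A prior on the block shape does not help. The posterior is then a mixture of at most $(J+1)^D$ posteriors of this kind, so the bound grows by at most that factor.

\section{Examples}\label{sec:examples}

Let each true coefficient be the indicator of a smooth body. Table~\ref{tab} lists the exponents given by Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$D=2$}&\multicolumn{2}{c}{$D=3$}\\
Boundary&aligned&free&aligned&free\\
\midrule
$C^2$&$3/5$&$2/3$&$5/11$&$1/2$\\
$C^4$&$3/5$&$4/5$&$5/11$&$2/3$\\
$C^\infty$&$3/5$&$1$&$5/11$&$1$\\
\bottomrule
\end{tabular}
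\caption{Exponents $\kappa$ in the squared error $n^{-\kappa+o(1)}$. The aligned exponents are exact for each body. The free exponents are guaranteed for each body and are minimax over the smoothness class. The wavelet exponents are $1/2$ for $D=2$ and $1/3$ for $D=3$.}\label{tab}
\end{table}

A ball in three dimensions separates the three models. Under (R1) with $\Gam=I$, the two-factor posterior is inconsistent. The aligned posterior has squared error $n^{-5/11+o(1)}$, and the free posterior has squared error at most $n^{-1+o(1)}$. To represent the ball with squared error $O(1/m)$, an aligned network needs size of exact order $m^{6/5}$, whereas size $m^{o(1)}$ suffices for a free network.

The upper bounds carry over to region detection. For a posterior draw $\Cc$, the set $\{\Cc>1/2\}$ differs from $\Omega$ by volume at most $4\|\Cc-\one_\Omega\|^2$.

\section{Discussion}\label{sec:discussion}

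Two features of the SKPD limit its accuracy on anatomical shapes. Having only two factors makes the required sample size grow with the resolution, and recursion removes this. Placing blocks on a grid caps the usable boundary smoothness at $2-1/D$, and shifts remove this. The second finding supports the direction taken by \citet{huang2025}, although our theorem uses shifts at every level and not just one extra view.

The results have three limitations. First, they concern the exact posterior, and we prove no bound on the cost of sampling it. Second, Theorem~\ref{thm:free} determines exponents only: its construction relies on cancellation and has very large constants. Third, the saturation theorem is proved for cubic blocks, as used in the data analyses of \citet{wang2025}. We do not determine the exponent when the aspect ratios of the blocks are unbounded.

\section*{Supplementary material}

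Write $e(x)=\exp(2\pi\mathrm ix)$ and $\hat g(\xi)=\int g(x)e(-\xi\cdot x)\,dx$. A dyadic cube has \emph{level} $\ell$ if its side is $2^{-\ell}$. It is a \emph{boundary cube} if its closure meets $\{\varphi=0\}$.

Since $\varphi$ is Lipschitz, \eqref{eq:margin} shows that there are at most $C2^{\ell(D-1)}$ boundary cubes of level $\ell$. Extend $f$ periodically and let $\bar f$ be its tensor of voxel averages. Outside a set of volume $C/m$, the function $f$ varies by at most $Cm^{-\min(\beta,1)}$ over distances of order $1/m$. Hence
\begin{equation}\label{eq:mod}
\|f-\bar f\|^2+\sup_{|u|_\infty\le1/m}\|f(\cdot+u)-f\|^2\le C\omega_m .
\end{equation}

\subsection*{S1. Proof of Theorem~\ref{thm:al}(a)}

Let $\ell_1=\lfloor\log_2S/D\rfloor$ and $\ell_2=\lfloor\log_2S/(D-1)\rfloor$. For $\ell\ge\ell_2$ put $\eta_\ell=S^{-1/D}2^{(\ell-\ell_2)/2}$, and let $\ell_3$ be the first such level with $\eta_\ell\ge1$. A function on a dyadic cube is always rescaled to the unit cube.

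The affine functions that have a unit gradient and a zero in $[0,1]^D$ form a compact $D$-parameter family. For $\ell_2\le\ell\le\ell_3$, choose an $\eta_\ell$-net $\mathfrak A_\ell$ of this family in the supremum norm, with $|\mathfrak A_\ell|\le C\eta_\ell^{-D}$. Then $\sum_\ell|\mathfrak A_\ell|\le CS$.

To \emph{round} an affine function $\lambda$ on a cube of level $\ell$ is to replace it by a label. The label is $1$ if $\lambda>0$ throughout the cube and $0$ if $\lambda\le0$ throughout. Otherwise it is a member of $\mathfrak A_\ell$ nearest to $\lambda/|\nabla\lambda|$, with a fixed rule for ties.

We label cubes from level $\ell_2$ downwards. At level $\ell_2$, a boundary cube receives the rounding of the Taylor polynomial of $\varphi$ of degree $\min(1,\lceil\alpha\rceil-1)$. Any other cube of that level receives the constant value of $\one\{\varphi>0\}$ on it. Children inherit the labels $0$ and $1$. A child of a cube with an affine label receives the rounding of the restriction of that label. At level $\ell_3$, all remaining affine labels become $0$. Let $\chi(x)\in\{0,1\}$ be the final label at $x$.

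We claim that $\chi=\one\{\varphi>0\}$ outside $\{|\varphi|\le C\varepsilon\}$, where
\[
\varepsilon=2^{-\ell_2\min(\alpha,2)}+2^{-\ell_2}S^{-1/D}\le CS^{-\min(\alpha,\alpha_D)/(D-1)} .
\]
The Taylor polynomial has error $O(\varepsilon)$ and, in the original coordinates, a bounded gradient. If it is constant, the claim is clear. Otherwise, when $|\varphi(x)|$ exceeds a large multiple of $\varepsilon$, the signed distance from $x$ to its zero plane has the sign of $\varphi(x)$ and also exceeds a large multiple of $\varepsilon$ in modulus. Rounding at level $\ell$ changes this distance by at most $2^{-\ell}\eta_\ell$, and these changes sum to $O(\varepsilon)$. Cubes of level $\ell_3$ have diameter $O(\varepsilon)$. So $x$ receives the correct constant label, which proves the claim.

Let $P_1,P_2$ be the piecewise Taylor polynomials of $f_1,f_2$, of degree less than $\beta$, on the cubes of level $\ell_1$. Put $g=P_1+P_2\chi$. By \eqref{eq:margin}, $\|g-f\|^2\le C(S^{-2\beta/D}+\varepsilon)$.

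It remains to build a network. The number of distinct restrictions of $\chi$ to cubes of level $\ell$ is at most $2+C2^{\ell(D-1)}$ for $\ell\le\ell_2$. It is at most $2+|\mathfrak A_\ell|$ for $\ell_2<\ell\le\ell_3$, and at most $2$ afterwards.

At a level $\ell\le\ell_1$, take as vertices the restrictions of $g$ to all cubes of that level. At a level $\ell>\ell_1$, take the monomials of degree less than $\beta$ and their products with the restrictions of $\chi$. There are $O(S+J)$ vertices up to level $J$. On each of its $2^D$ children, a vertex function is a combination of $O(1)$ vertex functions of the next level, with bounded coefficients. Use these coefficients as edge weights, with block side $m2^{-\ell}$ at level $\ell$. Join each vertex of level $J$ to the sink, with its mean as the weight. Split weights of modulus above one among parallel edges.

This network is aligned and its output is $\bar g$. Since $\|\bar g-\bar f\|\le\|g-f\|$, the result follows from \eqref{eq:mod}. \qed

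\subsection*{S2. Proof of Theorem~\ref{thm:al}(b)}

We first show that separated half-spaces are quantitatively independent. Let $V=[-\frac12,\frac12]^{D-1}\times[-1,2]$.

\begin{lemma}\label{lem:riesz}
Let $0<\eta\le1$. Suppose that $(a_i,s_i)\in[0,1]\times\R^{D-1}$ are $\eta$-separated in the maximum norm and that $|s_i|\le B$. Put $H_i(x,y)=\one\{y<a_i+s_i\cdot x\}$. Then, for all real $z_i$,
\[
\Bigl\|\sum_iz_iH_i\Bigr\|^2_{L^2(V)}\ge c_{B,D}\,\eta\sum_iz_i^2 .
\]
\end{lemma}

\begin{proof}
Let $\psi$ be the $D$th derivative of a nonzero smooth function supported in $[-1,1]$, so that $|\hat\psi(\lambda)|\le C|\lambda|^D$. Let $w$ be a nonzero smooth function with $0\le w\le1$, supported in $|x|\le1/(2+2B)$. Put $\tau=\eta/A_0$, with $A_0\ge4$ to be chosen, and $F=\sum_iz_iH_i$. Then
\[
F_\tau(x,y):=\sum_iz_i\psi\Bigl(\frac{y-a_i-s_i\cdot x}{\tau}\Bigr)=-\int F(x,u)\,\frac1\tau\psi'\Bigl(\frac{y-u}\tau\Bigr)du .
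\]
For $x$ in the support of $w$, the left side vanishes unless $y\in[-3/4,7/4]$. For these $y$, the integral involves only $u\in[-1,2]$. Young's inequality gives $\iint wF_\tau^2\le C\|F\|_{L^2(V)}^2$.

Let $\Psi$ be the autocorrelation of $\psi$. Expanding the square gives
\[
\iint wF_\tau^2=\tau\sum_{i,j}z_iz_j\,G\Bigl(\frac{a_i-a_j}\tau,\frac{s_i-s_j}\tau\Bigr),\qquad G(a,s)=\int w(x)\Psi(a+s\cdot x)\,dx .
\]
The function $G$ is bounded, $G(0,0)>0$, and $G(a,s)=0$ when $|a|>2+|s|$. Fourier inversion gives
\[
|G(a,s)|\le\int|\hat\psi(\lambda)|^2|\hat w(\lambda s)|\,d\lambda\le C|s|^{-2D-1}.
\]
Thus $|G(a,s)|\le C(1+|a|+|s|)^{-2D-1}$. The points $(a_i,s_i)/\tau$ are $A_0$-separated in $\R^D$. The off-diagonal values of $|G|$ in each row therefore sum to at most $CA_0^{-2D-1}$, which is below $G(0,0)/2$ for large $A_0$. Diagonal dominance completes the proof.
\end{proof}

\emph{Step 1: size bounds the dimension of the dictionary.} Let $M\ge2$ be a power of two and $h=1/M$. We claim that the restrictions of $\Cc$ to the dyadic cubes of side $h$ span a space of dimension at most $S$.

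If $h\le1/m$, these restrictions are constant. Otherwise put $b=hm$. Every path from source to sink has exactly one edge $e:v\to v'$ with $b(v)>b\ge b(v')$. The tensor $T_{t_e}\Bc_{v'}$ lies in a single grid block of side $b$, and all earlier shifts on the path are multiples of $b$. So the paths through $e$ contribute a multiple of one fixed block to every cube. This proves the claim.

\emph{Step 2: curvature produces many separated edges.} At a point of $\partial\Omega$ farthest from the origin, the second fundamental form is definite. After permuting coordinates, $\partial\Omega$ is near this point a graph $y=g(x)$, and the Hessian $\mathbf H$ of $g$ at the point is nonsingular. We may assume that $\Omega$ lies below the graph. Otherwise replace $\one_\Omega$ and $\Cc$ by $1-\one_\Omega$ and $1-\Cc$, which increases the dimension in Step 1 by at most one.

In this step $|\cdot|$ is the maximum norm. Choose $\mu>0$ and a small cube $U\subset\R^{D-1}$ around the point such that
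\[
|\mathbf Hl|\ge2\mu|l|,\qquad|(\nabla^2g(x)-\mathbf H)l|\le\mu|l|\qquad(x\in U,\ l\in\R^{D-1}).
\]
For large $M$, at least $cM^{D-1}$ dyadic cubes of side $h$ lie in $U$. Let $x_j$, $j\in\Z^{D-1}$, be their centres. Put $s_j=\nabla g(x_j)$, let $a_j$ be the fractional part of $Mg(x_j)$, and set
\[
\eta=M^{-(D-1)/D}.
\]
Call two distinct indices \emph{close} if their parameters $(a,s)$ are within $\eta$. We count the close pairs $(j,j+l)$.

Since $|s_{j+l}-s_j|\ge\mu h|l|$, a close pair has $|l|\le\eta M/\mu$. Fix such an $l$, and choose a coordinate $i$ with $|(\mathbf Hl)_i|\ge2\mu|l|$. On the box $U\cap(U-hl)$, consider
\[
E_l(x)=M\{g(x+hl)-g(x)\}.
\]
Its derivative $\partial_iE_l$ has constant sign, and its modulus lies between $\mu|l|$ and $C|l|$. For a close pair, $E_l(x_j)$ is within $\eta$ of an integer. Along a line of centres in direction $i$, at most $C|l|$ integers can occur. Each accounts for at most $1+2\eta M/(\mu|l|)$ centres. So each line contributes at most $C\eta M$ pairs.

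There are at most $M^{D-2}$ lines and $C(\eta M)^{D-1}$ vectors $l$. The number of close pairs is therefore at most $C\eta^DM^{2D-2}=CM^{D-1}$. The graph of close pairs thus has bounded average degree. By Tur\'an's theorem, there is a set of $N\ge cM^{D-1}$ indices with $\eta$-separated parameters.

\emph{Step 3: conclusion.} For each selected $j$, take the dyadic cube of side $h$ containing $(x_j,g(x_j))$, together with the cubes directly above and below it. These stacks are disjoint. Rescale each one to $V$.

The restriction of $\one_\Omega$ to stack $j$ differs from $H_j$ by at most $Ch$ in squared $L^2(V)$ norm. The restrictions of $\Cc$ to the stacks span a space of dimension at most $3(S+1)$. Choose $M$ with $M^{D-1}\asymp S$, and with a constant large enough that $N\ge6(S+1)$.

By Lemma~\ref{lem:riesz}, all $N$ squared singular values of the map $z\mapsto\sum_jz_jH_j$ are at least $c\eta$. By the Eckart--Young theorem, its squared Hilbert--Schmidt distance from any map of rank at most $N/2$ is at least $c\eta N/2$. Since $h/\eta=M^{-1/D}$ is small when that constant is large,
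\[
\|\Cc-\one_\Omega\|^2\ge h^D(c\eta N-ChN)\ge c\,h\eta=cM^{-\alpha_D}\ge c_\Omega S^{-\alpha_D/(D-1)}.
\]
This proves part (b). \qed

\subsection*{S3. Proof of Theorem~\ref{thm:free}}

Let $\Xi=\{-m/2,\dots,m/2-1\}^D$. The \emph{symbol} of a network with output $\Cc$ is the function $\xi\mapsto\sum_j\Cc(j)e(-\xi\cdot j/m)$ on $\Xi$. A single edge has symbol $w\,e(-\xi\cdot t/m)$. Joining networks in parallel adds their symbols, and joining them in series multiplies their symbols. Sizes add in both cases, and parallel composition does not increase the largest depth.

We temporarily allow complex weights of modulus at most one. Splitting each vertex into a real and an imaginary part gives a real network for $\operatorname{Re}\Cc$, with the same depth and at most four times the size.

The plan is to express a Fourier coefficient as a short sum of semialgebraic terms (Lemmas~\ref{lem:quad} and~\ref{lem:osc}), to compute each term from the digits of $\xi$ (Lemma~\ref{lem:formula}), and to obtain those digits from shifts (Lemma~\ref{lem:bits}).

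\begin{lemma}\label{lem:quad}
Fix an integer $r\ge2$, and let $Q\ge2$ be a power of two. There are at most $CQ\log Q$ triples $(c_j,s_j,h_j)$, with $c_j\ge0$ and $\sum_jc_j\le C$, and with rationals $s_j\in(0,1)$ and $h_j>0$ of $O(\log Q)$ bits, for which the following holds. If $\lambda\in\R$, and $u\in C^r(0,1)$ satisfies $|u^{(i)}(s)|\le\min(s,1-s)^{-i}$ for $0\le i\le r$, then
\[
\Bigl|\int_0^1u(s)e(-\lambda s)\,ds-\sum_jc_j\one\{|\lambda|h_j\le Q\}\,u(s_j)e(-\lambda s_j)\Bigr|\le CQ^{-r}.
\]
\end{lemma}

\begin{proof}
Take a smooth nonnegative partition of unity on $(0,1)$ with $O(1)$ members at each scale $h\in\{1,\frac12,\frac14,\dots\}$. A member $\psi$ of scale $h$ is supported where $\min(s,1-s)\asymp h$, and satisfies $|\psi^{(i)}|\le C_ih^{-i}$. Discarding the scales $h<Q^{-r}$ costs $O(Q^{-r})$.

For a remaining member put $v=\psi u$. Integration by parts gives $|\hat v(\lambda)|\le Ch(h|\lambda|)^{-r}$. If $|\lambda|h>Q$, discard this member, at cost $ChQ^{-r}$. Otherwise use Poisson summation:
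\[
\frac h{2Q}\sum_{s\in(h/2Q)\Z}v(s)e(-\lambda s)=\sum_{k\in\Z}\hat v(\lambda+2Qk/h)=\hat v(\lambda)+O(hQ^{-r}).
\]
The last step holds because $|\lambda+2Qk/h|\ge|k|Q/h$ for $k\ne0$. The sum on the left has $O(Q)$ nodes, with weights $h\psi(s)/(2Q)$ of total $O(h)$. Summing over the $O(\log Q)$ members proves the lemma.
\end{proof}

Call a function \emph{tame} if its graph is a Boolean combination of polynomial inequalities with integer coefficients. We use three standard facts \citep{dries1998}. A function defined from tame functions by a first-order formula is tame. A tame function of one variable, with parameters, is piecewise $C^r$ for every $r$. The finite fibres of a semialgebraic set have bounded cardinality.

\begin{lemma}\label{lem:osc}
Let $F(z,x)$ be tame on $\R^a\times[0,1]^D$, with $|F|\le1$ and $D\ge1$. Fix $r\ge2$. There are tame functions $W$ and $\Phi$ of $(z,\lambda,y)$, with $|W|\le1$ and $|\Phi|\le|\lambda|$, that have the following property. For each power of two $Q\ge2$, there are at most $C(Q\log Q)^D$ pairs $(c_j,y_j)$ such that, for all $z$ and $\lambda$,
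\[
\Bigl|\int_{[0,1]^D}F(z,x)e(-\lambda x_1)\,dx-\sum_jc_jW(z,\lambda,y_j)\,e(-\Phi(z,\lambda,y_j))\Bigr|\le CQ^{-r}.
\]
Here $\sum_j|c_j|\le C$, and the $y_j$ are rational vectors of $O(\log Q)$ bits.
\end{lemma}

\begin{proof}
First let $D=1$. Consider the points near which $F(z,\cdot)$ fails to be $C^{r+1}$, or near which a derivative of order at most $r+1$ fails to have constant sign in $\{-,0,+\}$. This set is first-order definable and finite. Listing its points, with repetitions if needed, gives tame functions $0=t_0(z)\le\dots\le t_q(z)=1$, where $q$ does not depend on $z$.

On each interval $(t_{k-1},t_k)$, the functions $|F^{(i)}|$, $i\le r$, are monotone. Let $x$ have distance $\rho$ from the ends of its interval. Then $|F^{(i)}|\ge|F^{(i)}(x)|$ on one of $[x-\rho/2,x]$ and $[x,x+\rho/2]$. The mean value theorem and induction on $i$ give $|F^{(i)}(x)|\le C_i\rho^{-i}$.

Put $\Delta_k=t_k-t_{k-1}$. When $\Delta_k>0$, Lemma~\ref{lem:quad} applies to a constant multiple of $s\mapsto F(z,t_{k-1}+s\Delta_k)$, at frequency $\lambda\Delta_k$. This gives the assertion with $y=(k,s,h,Q)$ and
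\[
W=\Delta_k\one\{|\lambda|\Delta_kh\le Q\}\,F(z,t_{k-1}+s\Delta_k),\qquad\Phi=\lambda(t_{k-1}+s\Delta_k).
\]
Both are set to zero unless $k\in\{1,\dots,q\}$ and $s\in(0,1)$. Since $Q$ is an argument, the functions $W$ and $\Phi$ do not change with $Q$.

For $D>1$, apply the case $D=1$ to the variable $x_D$, at frequency $0$ and with parameters $(z,x_1,\dots,x_{D-1})$. The inner integral becomes $\sum_jc_jW_1(z,x_1,\dots,x_{D-1},y_j)+O(Q^{-r})$, where $W_1$ is tame and bounded by one. Now apply the induction hypothesis to $W_1$, with parameters $(z,y)$.
\end{proof}

The next lemma uses two facts from circuit complexity. First, for a fixed degree, the complex roots of a polynomial with $N$-bit rational coefficients can be computed to accuracy $2^{-N}$ by threshold circuits of constant depth and size $N^{O(1)}$ \citep{jerabek2012}. Second, such circuits can add, multiply and compare integers, and each of their output bits has a Boolean formula of size $N^{O(1)}$ \citep{vollmer1999}. Signed binary numbers are written in two's complement.

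\begin{lemma}\label{lem:formula}
Let $W$ be a fixed tame function. There are Boolean formulas of size $N^{O(1)}$ that, given an $N$-bit rational vector $z$ with $|W(z)|\le2^N$, compute the digits of a multiple of $2^{-N}$ within $2^{-N}$ of $W(z)$.
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_q$ be integer polynomials whose signs describe the graph of $W$. The value $W(z)$ is a root of some $p_i(z,\cdot)$ that is not identically zero. Otherwise all the signs would be locally constant, and the fibre over $z$ would contain an interval.

Compute the roots of all nonconstant $p_i(z,\cdot)$ to accuracy $2^{-N-1}$, and round their real parts to the nearest multiples of $2^{-N}$. This gives $O(1)$ candidates $y$, and at least one satisfies $|W(z)-y|\le2^{-N}$. By quantifier elimination, the condition $|W(z)-y|\le\epsilon$ is a fixed Boolean combination of integer polynomial inequalities in $(z,y,\epsilon)$. It can therefore be tested exactly with $O(1)$ arithmetic operations. Output the first candidate that passes. The whole computation is a threshold circuit of constant depth and polynomial size.
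\end{proof}

\begin{lemma}\label{lem:bits}
Let $b(\xi)$ be one binary digit of one coordinate of $\xi\in\Xi$. For each integer $k\ge1$, there is a network of size $O(Jk)$ whose symbol takes values in $[0,1]$ and is within $Je^{-k/2}$ of $b(\xi)$ for all $\xi\in\Xi$.
\end{lemma}

\begin{proof}
We adapt the phase estimation of \citet{kitaev1995}. Write the coordinate modulo $m$ as $\nu=\sum_{i<J}b_i2^i$, and put $b_{-1}=0$. Let $u_i$ be the fractional part of $\nu/2^{i+1}$. Then
\[
u_i=b_i/2+b_{i-1}/4+\rho_i,\qquad0\le\rho_i<1/4 .
\]
Every integer power of $e(u_i)$ is the symbol of a shift, because $2^{i+1}$ divides $m$.

Let $\pi(x)=\Pr\{\mathrm{Bin}(2k+1,(1+x)/2)>k\}$ for $x\in[-1,1]$. This is a polynomial of degree at most $2k+1$, and $\pi(x)+\pi(-x)=1$. Define $2\times2$ stochastic matrices by
\[
M_i(b,b')=\pi\bigl(\operatorname{Re}e(u_i-b'/2-b/4-1/8)\bigr),\qquad b,b'\in\{0,1\}.
\]
At $(b,b')=(b_{i-1},b_i)$, the argument of $\pi$ is at least $1/\sqrt2$. Hoeffding's inequality gives $M_i(b_{i-1},b_i)\ge1-e^{-k/2}$. A chain started at $0$ thus follows the true digits with probability at least $1-Je^{-k/2}$. Hence the $(0,1)$ entry of $M_0\cdots M_i$ is within $Je^{-k/2}$ of $b_i$.

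Each entry of $M_i$ is a trigonometric polynomial in $u_i$ of degree at most $2k+1$. It is bounded by one on the whole circle, so its coefficients have modulus at most one. It is therefore the symbol of $4k+3$ parallel edges. The matrix product is a network with two vertices per layer.
\end{proof}

We now prove the theorem.

\emph{Step 1: polynomial pieces.} Let $\ell_1,\ell_2$ be as in Section S1. Start with all cubes of level $\ell_1$, and subdivide boundary cubes until they reach level $\ell_2$. This gives a partition into $O(S)$ cubes $I$. On each of them define
\[
g_I=(P_1+P_2\one\{P_3>0\})\one_I .
\]
Here $P_1,P_2$ are Taylor polynomials of $f_1,f_2$ of degree $\lceil\beta\rceil-1$. On a boundary cube, $P_3$ is a Taylor polynomial of $\varphi$ of degree $\lceil\alpha\rceil-1$. On any other cube, $P_3$ is the sign of $\varphi$. This is the surflet approximation of \citet{chandrasekaran2009}.

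The coefficients of the $P_i$ in the original coordinates are bounded. Round them to multiples of $1/m$. By \eqref{eq:margin}, $g=\sum_Ig_I$ satisfies
\begin{equation}\label{eq:pieces}
\|g-f\|^2\le C\{S^{-\alpha/(D-1)}+S^{-2\beta/D}+m^{-1}\}.
\end{equation}
Each $g_I$ is described by a rational vector $z_I$, of fixed length and $O(\log m)$ bits, which lists the corners of $I$ and the coefficients. The value $g_I(x)$ is one fixed tame function of $(z_I,x)$.

\emph{Step 2: the Fourier coefficients of one piece.} For $\xi\in\Xi\setminus\{0\}$, let $i$ be the first index that maximizes $|\xi_i|$. Replace the variable $x_i$ by $v=(\xi\cdot x/\xi_i+D)/(2D)$, which lies in $[0,1]$. The Jacobian is $2D$, and $e(-\xi\cdot x)=e(-2D\xi_iv)$.

Thus $\hat g_I(\xi)$ is a fixed constant times an integral of the form in Lemma~\ref{lem:osc}, with $z=(z_I,\xi)$ and $\lambda=2D\xi_i$. For $\xi=0$, keep the variables and take $\lambda=0$. These cases together define one tame integrand, which we clip to $[-1,1]$ at parameter values that do not occur.

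Choose $Q\asymp m^{\delta/(2D)}$ and an integer $r\ge\max(2,6D^2/\delta)$. Absorbing $\lambda$ into the arguments, we obtain fixed tame functions $W,\Phi$ with $|W|\le1$, $|\Phi|\le Dm$ on $\Xi$, and
\begin{equation}\label{eq:short}
\hat g_I(\xi)=\sum_jc_jW(z_I,\xi,y_j)\,e(-\Phi(z_I,\xi,y_j))+O(m^{-3D})\qquad(\xi\in\Xi).
\end{equation}
The sum has at most $Cm^{\delta/2}(\log m)^D$ terms, and $\sum_j|c_j|\le C$.

\emph{Step 3: a network for one term.} Fix $I$ and $j$, and let $N$ be a large multiple of $\log_2m$. By Lemma~\ref{lem:formula}, the digits of $2^{-N}$-approximations $\tilde W$ and $\tilde\Phi$ are given by Boolean formulas of size $(\log m)^{O(1)}$ in the digits of $\xi$.

Write these formulas with AND and NOT gates, and replace the gates by $xy$ and $1-x$. Both operations are realized by series and parallel composition, using edges of weight $\pm1$ and shift $0$. At each input, substitute a copy of the network of Lemma~\ref{lem:bits}, with $k$ a large multiple of $\log_2m$. All intermediate values lie in $[0,1]$, so the error of a formula is at most the sum of the errors at its inputs. Each digit of $\tilde W$ and $\tilde\Phi$ is therefore within $m^{-4D}$ of the symbol of a network of size $(\log m)^{O(1)}$.

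Since $|\tilde W|\le2$, the number $\tilde W$ is a linear combination of $O(N)$ of its digits, with bounded coefficients. If $d_1,\dots,d_N$ are the fractional digits of $\tilde\Phi$, then
\[
e(-\tilde\Phi)=\prod_{i=1}^N\{1-d_i+d_i\,e(-2^{-i})\}.
\]
For $d_i\in[0,1]$, each factor has modulus at most one and is $2$-Lipschitz in $d_i$. Hence $We(-\Phi)$ is uniformly within $O(m^{-3D})$ of the symbol of a network of size $(\log m)^{O(1)}$.

\emph{Step 4: assembly.} Multiply these networks by the $c_j$, and join them in parallel over $j$ and $I$. Then multiply by $m^D$, using $DJ$ pairs of parallel unit edges in series. For large $m$, the size is at most $Sm^\delta/4$ and the depth is $(\log m)^{O(1)}$. Let $\Cc'$ be the output. By \eqref{eq:short} and $S\le m^D$, its symbol is $m^D\{\hat g(\xi)+O(m^{-2D})\}$.

Define the tensor $\Pc g$ by $(\Pc g)(j)=\sum_{\xi\in\Xi}\hat g(\xi)e(\xi\cdot j/m)$. The discrete Parseval identity shows that $\Pc$ is a contraction in $L^2$, and that $\|\Cc'-\Pc g\|^2\le Cm^{-3D}$.

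To compare $\Pc f$ with $f$, let $u$ be uniform on $[0,1/m)^D$ and let $f_\Xi$ be the Fourier partial sum of $f$ over $\Xi$. Then
\[
\|\Pc f-f_\Xi\|^2=\sum_{\xi\in\Xi}|\hat f(\xi)|^2\,\E|e(\xi\cdot u)-1|^2,\qquad\|f_\Xi-f\|^2=\sum_{\xi\notin\Xi}|\hat f(\xi)|^2 .
\]
For $\xi\notin\Xi$, some $|\xi_i|\ge m/2$, so $|\E\,e(\xi\cdot u)|\le2/3$. Both sums are thus at most $C\,\E\|f(\cdot+u)-f\|^2$, which is $O(\omega_m)$ by \eqref{eq:mod}. Finally, $\Cc=\operatorname{Re}\Cc'$ satisfies
\[
\|\Cc-f\|\le\|\Cc'-\Pc g\|+\|g-f\|+\|\Pc f-f\|,
\]
and \eqref{eq:pieces} completes the proof. \qed

\subsection*{S4. Proof of Theorem~\ref{thm:main}}

We use the testing method of \citet{ghosal2000}. The lower bound on contraction follows the prior mass argument of \citet{castillo2008}.

\emph{Step 1: divergences.} Let $P$ and $P'$ be the laws of one observation under $(\Cc,\Sig)$ and $(\Cc',\Sig')$, with $\Sig,\Sig'\in\mathfrak S$. Let $d_H$ be the Hellinger distance. The responses are obtained from the conditionally Gaussian vector \eqref{eq:model} by a fixed Markov kernel. Data processing and (R2) give
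\begin{equation}\label{eq:kl}
d_H^2(P,P')\le\mathrm{KL}(P\,\|\,P')\le C\Bigl(\sum_k\|\Cc_k-\Cc'_k\|^2+\|\Sig-\Sig'\|_F^2\Bigr).
\end{equation}
Conversely, the true law $P_0$ satisfies
\begin{equation}\label{eq:hell}
d_H^2(P,P_0)\ge c\min\bigl(1,\max_k\|\Cc_k-\Cc_{0k}\|^2\bigr).
\end{equation}

To see this, fix $k$. Let $\mu=m^{-D/2}\langle\Xc,\Cc_k\rangle$, and let $\mu_0$ be its true counterpart. Then $\mu-\mu_0$ is centred Gaussian with variance $v\ge\|\Cc_k-\Cc_{0k}\|^2/\sigma$. For a large constant $B$, the event $\{|\mu-\mu_0|\ge\sqrt v/2,\ |\mu_0|\le B\}$ has probability at least $1/2$.

On this event, the two conditional laws of $y_k$ differ by at least $c\min(1,|\mu-\mu_0|)$ in total variation. For a continuous response, compare the probabilities of $\{y_k>\mu_0\}$. For a binary response, $\Sigma_{kk}=1$ under both laws, so the success probability is the same function of the predictor, and it has a positive continuous derivative. This proves \eqref{eq:hell}.

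\emph{Step 2: prior mass.} Let $\kappa=\kappa(\alpha,\beta)$ for $\Pi^{\rm fr}$, and $\kappa=\kappa(\min(\alpha,\alpha_D),\beta)$ for $\Pi^{\rm al}$. Fix $0<\epsilon<\kappa/4$ and put $t=n^{1-\kappa+2\epsilon}$.

Apply Theorem~\ref{thm:free} or Theorem~\ref{thm:al}(a) with $S=\lceil n^{1-\kappa}\rceil$. By (R1) and \eqref{eq:mod}, for large $n$ each $\Cc_{0k}$ is within squared distance $Cn^{-\kappa}$ of the output of a network of size at most $n^{1-\kappa+\epsilon}$ and depth at most $L_n$.

A network of size $S\le n$ and depth at most $L_n$ has at most $n^{L_n}$ paths from source to sink. Changing each weight by at most $n^{-L_n-2}$ within $[-1,1]$ therefore changes each output entry by at most $1/n$. There are at most $\{(S+1)^2m^D\}^S$ architectures of size $S$. Since $\mathfrak S$ is convex, a ball of radius $1/n$ around $\Sig_0$ has prior mass at least $cn^{-K^2}$. Also $L_n=n^{o(1)}$. By \eqref{eq:kl}, the set $U=\{\mathrm{KL}(P_0\,\|\,P)\le Cn^{-\kappa}\}$ has
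\[
\Pi(U)\ge\exp(-n^{1-\kappa+\epsilon+o(1)})\ge e^{-t}.
\]

Let $\Lambda=dP^n/dP_0^n$. Since $\E(\log\Lambda)_+\le\E\Lambda=1$, we have $\E(-\log\Lambda)_+\le Cn^{1-\kappa}+1$ on $U$. Jensen's inequality for the prior conditioned on $U$, followed by Markov's inequality, shows that
\begin{equation}\label{eq:evid}
\int\Lambda\,d\Pi\ge e^{-2t}
\end{equation}
with probability $1-O(n^{-2\epsilon})$.

\emph{Step 3: posterior size.} The prior probability of $\{\max_kS_k>3t\}$ is at most $Ce^{-3t}$. By \eqref{eq:evid} and Fubini's theorem,
\begin{equation}\label{eq:size}
\E\,\Pi\bigl(\max_kS_k>3t\bigm|\mathbf Y_n\bigr)\le Ce^{-t}+O(n^{-2\epsilon})\to0 .
\end{equation}

\emph{Step 4: contraction.} Consider the parameters with $\max_kS_k\le3t$ and $\max_k\|\Cc_k-\Cc_{0k}\|^2>n^{-\kappa+3\epsilon}$. By Step 2 and \eqref{eq:kl}, they are covered by $\exp(tn^{o(1)})$ Hellinger balls of radius $C/n$. By \eqref{eq:hell}, the centres of these balls have squared Hellinger distance at least $cn^{-\kappa+3\epsilon}$ from $P_0$.

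For any $P_1$, there is a test of $P_0$ against the ball of radius $d_H(P_0,P_1)/2$ around $P_1$ with both errors at most $\exp\{-cn\,d_H^2(P_0,P_1)\}$. This is due to Le Cam and Birg\'e; see \citet[Section 7]{ghosal2000}. The maximum of these tests over our cover has both errors at most $\exp(-ctn^\epsilon)$. On the event \eqref{eq:evid}, the expected posterior mass of these parameters is thus at most $(1+e^{2t})\exp(-ctn^\epsilon)$, which tends to zero.

Together with \eqref{eq:size}, and with $3\epsilon\le\delta$, this proves the convergence in (a) and (b). All the bounds are uniform over the truths.

\emph{Step 5: saturation.} In (c), apply (b) with $\alpha=2$ and $\beta$ large. Then $\kappa=\kappa_D$, which gives the upper bound.

Put $\gamma=\alpha_D/(D-1)$, so that $\gamma(1-\kappa_D)=\kappa_D$. By \eqref{eq:size} and Theorem~\ref{thm:al}(b), with posterior probability tending to one,
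\[
\|\Cc_k-f^{(k)}\|^2\ge ct^{-\gamma}=cn^{-\kappa_D-2\gamma\epsilon}\qquad\text{for all }k,
\]
where $c$ now depends on the bodies. On the other hand, $\|\Cc_{0k}-f^{(k)}\|^2\le C/n$. Choosing $2\gamma\epsilon<\min(\delta,1-\kappa_D)$ proves (c).

\emph{Step 6: the minimax bound.} We use the standard hypercubes \citep{korostelev1993} for response $k$, holding the other parameters fixed. Let $\psi\ge0$ be a small smooth bump supported in the open unit cube of the appropriate dimension. Let $1/h$ be an integer and $\theta_j\in\{0,1\}$.

For the boundary term, take $f_1=0$, $f_2=1$ and
\[
\varphi(x)=\tfrac12+h^\alpha\sum_j\theta_j\,\psi\{(x_1,\dots,x_{D-1})/h-j\}-x_D .
\]
For the intensity term, take $f_2=0$, $\varphi=1$ and $f_1(x)=h^\beta\sum_j\theta_j\psi(x/h-j)$. Both families lie in $\Fc(\alpha,\beta,H)$.

The first family has $h^{-(D-1)}$ disjointly supported perturbations, each of squared norm of order $h^{\alpha+D-1}$. The second has $h^{-D}$, each of squared norm of order $h^{2\beta+D}$. In each case choose $h$ so that this squared norm is of order $1/n$. Voxel averaging is a contraction, so \eqref{eq:kl} bounds the divergence between neighbouring $n$-sample laws by a constant. Assouad's lemma gives risk at least $cn^{-\kappa(\alpha,\beta)}$ for estimating $f^{(k)}$. Since $\omega_m=o(n^{-\kappa(\alpha,\beta)})$, the same holds for $\Cc_{0k}$. \qed

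\subsection*{S5. Proof of Proposition~\ref{prop:two}}

One of $p$ and $d$ is at least $m^{D/2}$; call it $q$. The corresponding sign changes act on $q$ disjoint sets of voxels, each of volume $1/q$. Let $s$ be uniform on $\{\pm1\}^q$. Generate the data under $(s\Cc_{01},\dots,s\Cc_{0K})$, and then draw $\Cc_k$ from the posterior.

Applying $s$ to both the images and the coefficients preserves the design law, the likelihood and the prior. So the quantity to be bounded equals the probability of
\[
\mathcal E=\{\|\Cc_k-s\Cc_{0k}\|^2\le\tfrac12\|\Cc_{0k}\|^2\}.
\]

We first bound the probability of $\mathcal E$ when $s$ is independent of $\Cc_k$. On $\mathcal E$ we have $\Cc_k\ne0$, and the $L^2$ inner product of $\Cc_k$ with $s\Cc_{0k}$ is at least $\|\Cc_k\|\|\Cc_{0k}\|/\sqrt2$. For fixed $\Cc_k$, this inner product is a Rademacher sum. Its variance is at most $4H^2\|\Cc_k\|^2/q$, because $|\Cc_{0k}|\le2H$. Hoeffding's inequality bounds the probability by $\exp\{-q\|\Cc_{0k}\|^2/(16H^2)\}$.

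In the actual experiment, \eqref{eq:kl} shows that the mutual information between $s$ and $\Cc_k$ is at most $Cn$. Data processing for the indicator of $\mathcal E$ gives
\[
\Pr(\mathcal E)\,\frac{q\|\Cc_{0k}\|^2}{16H^2}\le Cn+\log2 ,
\]
which proves the proposition. \qed

\end{document}
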